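\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\let\hat\widehat
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\bf The Positivity Barrier for Online Covariance Matrix Estimation in Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batch-means estimators of the covariance matrix of averaged stochastic gradient descent (SGD) are sums of outer products of linear combinations of the iterates. This form makes them positive semidefinite and easy to update. We determine how accurate it can be. For $n$ steps with sizes of order $i^{-\alpha}$, let $T=n^{1-\alpha}$. The best known rate for batch means is $T^{-1/3}$, and the minimax rate is $T^{-1/2}$. We prove that, with the usual step sizes, no choice of batches, overlaps and weights improves on $T^{-2/5}$, under a mild condition on the early weights. The bound holds for each individual problem with a non-scalar Hessian, and a tapered online estimator attains it. If the Hessian and the noise covariance do not commute, it holds for every step size schedule of the same order. If they commute, it can be broken: dividing the step size by three at the start of each batch gives ordinary batch means the rate $T^{-1/2}\sqrt{\log n}$. A second cyclic schedule gives this rate for the finite-sample covariance of the average, without any commutativity condition.
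\end{abstract}

\section{Introduction}
Many statistical parameters are defined by a convex minimization problem
$$x^*=\arg\min_{x\in\R^d}F(x),\qquad F(x)=\E f(x,\xi).$$
Given a stream of i.i.d.\ observations $\xi_1,\xi_2,\dots$, stochastic gradient descent \citep{rm} approximates $x^*$ by
\begin{equation}\label{eq:sgd}
x_i=x_{i-1}-\eta_i\nabla f(x_{i-1},\xi_i),\qquad i\ge1,
\end{equation}
from a fixed point $x_0$. The usual choice of step sizes is the \emph{polynomial schedule} $\eta_i=\eta i^{-\alpha}$ with $\alpha\in(1/2,1)$. The average $\bar x_n=n^{-1}\sum_{i=1}^nx_i$ then satisfies $\sqrt n(\bar x_n-x^*)\Rightarrow N(0,\Sigma)$ \citep{pj}, where
$$\Sigma=A^{-1}SA^{-1},\qquad A=\nabla^2F(x^*),\qquad S=\Cov(\nabla f(x^*,\xi)).$$

To use this limit for inference one has to estimate $\Sigma$, preferably from the iterates alone. Rates are conveniently expressed through $T=n^{1-\alpha}$. \citet{chen} obtained the rate $T^{-1/4}$ with batches that depend on $n$. \citet{zcw}, extending \citet{wu}, obtained the same rate with a recursive estimator that needs no horizon. They found the faster rate $T^{-1/3}$ in a mean estimation model and asked for lower bounds. \citet{nh} proved the rate $T^{-1/3}$ for batch means in general. They also showed that the minimax rate among all functions of the iterates is $T^{-1/2}$, and attained it by estimating and inverting the Hessian; see \citet{bns} for a scalar version of the lower bound. \citet{wzlw} reached $T^{-1/2}\sqrt{\log n}$ with a de-biased quadratic form of the iterates, which need not be positive semidefinite.

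\subsection{Problem formulation}
Both of the faster methods give up the form of the estimators of \citet{zcw}, which are sums of outer products of linear combinations of the iterates. We call such estimators \emph{sum-of-squares} (SOS) estimators. They are always positive semidefinite, and they come with a square root. An indefinite estimate can be repaired by an eigendecomposition \citep{politis}, but this requires the whole matrix. With online batch means, the diagonal of the estimate, or a Gaussian draw from it, takes only $O(d)$ memory. We ask how far the rate can be improved within the SOS form. We consider two targets: $\Sigma$ and the finite-sample covariance $\Sigma_n=n\Cov(\bar x_n)$.

For a stationary series of length $T$, lag-window estimators with nonnegative spectral windows are limited to the rate $T^{-2/5}$ \citep{parzen,priestley,andrews}. Tapered blocks attain that rate \citep{kunsch,pp}. This theory is the closest precedent for our lower bound, and our tapered estimator borrows its construction. It does not settle the question for SGD, where the iterates are non-stationary and the user controls the non-stationarity through the step sizes.

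Our contributions are summarized below.
\begin{center}
\begin{tabular}{llll}
\hline
Step sizes $\eta_i\asymp i^{-\alpha}$&Target&Problems&Rate of SOS estimators\\
\hline
polynomial&$\Sigma$ or $\Sigma_n$&$A$ not scalar&$T^{-2/5}$ is optimal\\
free to choose&$\Sigma$&$AS\ne SA$&$T^{-2/5}$ is optimal\\
cyclic, ratio $3:1$&$\Sigma$&$AS=SA$&$T^{-1/2}\sqrt{\log n}$ is attained\\
cyclic, ratio $4:1$&$\Sigma_n$&all&$T^{-1/2}\sqrt{\log n}$ is attained\\
\hline
\end{tabular}
\end{center}
The lower bounds hold for each fixed problem, nonlinear and non-Gaussian ones included, even if the coefficients are tuned to that problem. The last two rows show that the classical barrier can be broken, and their rate is minimax up to the logarithm. We also bound from below the amount of oscillation in the step sizes needed for the third row. Cyclic step sizes are familiar in optimization \citep{smith}, and over-dispersed starting points are familiar in MCMC diagnostics \citep{gr}. To our knowledge, neither has been used to cancel the bias of batch means.

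\subsection{Organization and notation}
Section \ref{sec:meth} defines the estimators, Section \ref{sec:theory} states the results, and Section \ref{sec:concl} lists open questions. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^q}=(\E\|X\|^q)^{1/q}$. A matrix is \emph{scalar} if it is a multiple of the identity $I$. The matrix $K^\circ$ is $K$ with its diagonal set to zero. The constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the problem, on $x_0$ and on the parameters of the schedule. They do not depend on $n$ or on the coefficients $h_{mi}$ below.

\section{Online Approach}\label{sec:meth}
\subsection{Sum-of-squares estimators}
An SOS estimator has the form
\begin{equation}\label{eq:sos}
\hat\Sigma_n=\sum_{m=1}^M\Big(\sum_{i=1}^nh_{mi}x_i\Big)\Big(\sum_{i=1}^nh_{mi}x_i\Big)^\top,\qquad \sum_{i=1}^nh_{mi}=0\ \text{ for all }m.
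\end{equation}
The number $M$ and the real coefficients $h_{mi}$ are deterministic and may depend on $n$. The class contains batch means with arbitrary overlaps, weights and tapers, and lag-window estimators with positive semidefinite kernels. It also contains the conditional covariance of any multiplier bootstrap replicate $\sum_i\omega_i(x_i-\bar x_n)$ with multipliers independent of the data, as in \citet{shao}.

\subsection{Weighted online batch means}
Our upper bounds use one subfamily. Fix integers $1=a_1<a_2<\cdots$ and weights $w_i\in[0,2]$, neither depending on $n$. Let $M=\max\{m:a_{m+1}\le n\}$ and
$$W_m=\sum_{a_m\le i<a_{m+1}}w_ix_i,\qquad l_m=\sum_{a_m\le i<a_{m+1}}w_i,\qquad s_n=\sum_{i<a_{M+1}}w_i^2.$$
For $M\ge1$ define
\begin{equation}\label{eq:est}
\hat\Sigma_n=\frac1{s_n}\sum_{m=1}^M(W_m-l_m\bar x_n)(W_m-l_m\bar x_n)^\top.
\end{equation}
With $w_i=1$, this is the non-overlapping estimator of \citet{zcw} without its unfinished batch, and their recursion carries over. One keeps $\bar x_n$ and the sums for the current batch. When a batch ends, one updates $\sum W_mW_m^\top$, $\sum l_mW_m$, $\sum l_m^2$ and $s_n$. The memory is $O(d^2)$, or $O(d)$ for the diagonal.

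\subsubsection{Tapered batches}
The \emph{tapered design} uses the polynomial schedule and
$$a_m=\lceil m^\beta\rceil,\quad \beta=\frac5{4(1-\alpha)},\qquad w_i=\sin\frac{\pi(i-a_m)}{a_{m+1}-a_m}\quad(a_m\le i<a_{m+1}).$$

\subsubsection{Cyclic step sizes}
Let $\ell(i)=\kappa\log(i+1)$ with $\kappa\ge1/\mu$, where $\mu$ is the strong convexity constant of $F$. Alternatively, let $\ell(i)=i^\chi$ with $0<\chi<(1-\alpha)/5$, which requires no knowledge of $\mu$. Put
$$\gamma_m=\eta a_m^{-\alpha},\qquad b_m=\lceil\ell(a_m)/\gamma_m\rceil,\qquad a_{m+1}=a_m+Nb_m.$$
The $m$-th \emph{cycle} $[a_m,a_{m+1})$ consists of $N$ consecutive \emph{segments} of length $b_m$. Step sizes and weights are constant on each segment, with the following values.
\begin{center}
\begin{tabular}{lcll}
\hline
&$N$&$\eta_i/\gamma_m$ on the segments&$w_i$ on the segments\\
\hline
Design I&2&$3,1$&$0,1$\\
Design II&10&$4,1,1,1,1,1,1,1,1,1$&$2,1,1,1,1,0,0,0,0,0$\\
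\hline
\end{tabular}
\end{center}
In both designs the point estimate is still the plain average of all iterates.

\section{Theoretical Results}\label{sec:theory}
\subsection{Preamble: mean estimation model}
We first explain informally where the ratio three comes from; Lemma \ref{lem:seg} gives the rigorous calculation. Let $d=1$ and $\delta_i=x_i-x^*=(1-\lambda\eta_i)\delta_{i-1}+\eta_i\epsilon_i$, with noise of unit variance, so that $\Sigma=\lambda^{-2}$. Over $b$ steps of a small constant size $\gamma$,
$$\lambda\sum_{i=0}^{b-1}\delta_i=\sum_{i=1}^b\epsilon_i+\frac{\delta_0-\delta_b}{\gamma}.$$
Suppose that $b\gamma$ is large and that the preceding steps had size $\rho\gamma$. Then $\delta_0$ and $\delta_b$ are nearly independent, with variances close to $\rho\gamma/(2\lambda)$ and $\gamma/(2\lambda)$. The covariance of $\delta_b$ and $\sum\epsilon_i$ is close to $1/\lambda$. The variance of the right side is therefore close to
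$$b+\frac{\rho-3}{2\lambda\gamma}.$$
The polynomial schedule has $\rho\approx1$, which gives the familiar downward bias. At $\rho=3$ the bias vanishes for every curvature $\lambda$ at once.

\subsection{Assumptions}
\begin{assumption}\label{as:F}
$F$ is twice continuously differentiable. For some $0<\mu\le L$ and all $x$, we have $\mu I\preceq\nabla^2F(x)\preceq LI$ and $\|\nabla^2F(x)-A\|\le L\|x-x^*\|$.
\end{assumption}
\begin{assumption}\label{as:noise}
For all $x,y$, we have $\E\nabla f(x,\xi)=\nabla F(x)$ and $\|\nabla f(x,\xi)-\nabla f(y,\xi)\|_{L^4}\le L\|x-y\|$. Moreover, $\|\nabla f(x^*,\xi)\|_{L^4}<\infty$ and $S$ is positive definite.
\end{assumption}
\begin{assumption}\label{as:step}
The step sizes are deterministic. For some $\alpha\in(1/2,1)$ and $0<\eta_-\le\eta_+$, they satisfy $\eta_-i^{-\alpha}\le\eta_i\le\min(\eta_+i^{-\alpha},1/L)$.
\end{assumption}
The first two assumptions are somewhat stronger than those listed by \citet{zcw}, whose proofs also use a quadratic Taylor remainder and a Lipschitz stochastic gradient. The third does not require monotonicity. The polynomial schedule satisfies it when $\eta\le1/L$, and the cyclic schedules do when $\eta\le1/(4L)$. All three assumptions are in force from now on.

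\subsection{Lower bounds for sum-of-squares estimators}
The early path may be deterministic, and coefficients tuned to the problem could then build $\Sigma$ out of it. To exclude this, we require that for some fixed $\vartheta\in(0,1)$,
\begin{equation}\label{eq:early}
\sum_{i\le\vartheta n}i^{-\alpha}\sum_{m=1}^Mh_{mi}^2=o(1/T).
\end{equation}
Later coefficients are unrestricted. The condition holds if any fixed fraction of the run is discarded as burn-in. It also holds if $\sum_mh_{mi}^2\lesssim1/n$ uniformly in $i$, as for both estimators of \citet{zcw} and for our three designs.

To measure how much the schedule oscillates, define
$$\theta_k=\sum_{i:\,k-1<i^{1-\alpha}\le k}\Big(1-\frac{\eta_{i+1}}{\eta_i}\Big)_+,\qquad V_n=1+\sum_{k=1}^{\lceil T\rceil}\theta_k^2.$$
For the polynomial schedule, $\theta_k\lesssim1/k$ and so $V_n=O(1)$. For a nonincreasing schedule, the inequality $1-y\le-\log y$ gives $\theta_k\lesssim1$ and $\sum_{k\le\lceil T\rceil}\theta_k\lesssim\log n$, so $V_n\lesssim\log n$. For the cyclic schedules, $V_n$ is of the order of the number of cycles.

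\begin{theorem}\label{thm:lower}
There is $c>0$ such that every sequence of SOS estimators satisfying \eqref{eq:early} obeys the following bounds for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] If $AS\ne SA$, then $\E\|\hat\Sigma_n-\Sigma\|\ge c\,T^{-2/5}$.
\item[(b)] If $A$ is not scalar and $V_n\le T$, then $\E\|\hat\Sigma_n-\Sigma\|\ge c\,T^{-2/5}V_n^{-1/10}$.
\end{enumerate}
\end{theorem}
By (b), no monotone schedule gains more than a factor $(\log n)^{1/10}$. An error of $T^{-1/2+o(1)}$ requires $V_n\ge T^{1-o(1)}$.

\begin{corollary}\label{cor:poly}
Use the polynomial schedule and suppose that $A$ is not scalar. Under \eqref{eq:early}, both $\E\|\hat\Sigma_n-\Sigma\|$ and $\E\|\hat\Sigma_n-\Sigma_n\|$ are at least $c\,n^{-2(1-\alpha)/5}$ for large $n$.
\end{corollary}

\begin{remark}[Scalar Hessians]
If $A=\lambda I$, coefficients that depend on $\lambda$ can simply rescale the second moment matrix of the gradients. This exception disappears when $\lambda$ is unknown. The proof of (b) uses only the diagonal entries in an eigenbasis of $A$. Applied to two independent problems run side by side, it shows that the same coefficients cannot beat the bound at two different curvatures. This includes $d=1$.
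\end{remark}

\subsection{Convergence properties of the online estimators}
The next theorem shows that Theorem \ref{thm:lower}(a) and Corollary \ref{cor:poly} are sharp.

\begin{theorem}\label{thm:taper}
For the tapered design, $\E\|\hat\Sigma_n-\Sigma\|+\E\|\hat\Sigma_n-\Sigma_n\|\lesssim n^{-2(1-\alpha)/5}$.
\end{theorem}

The cyclic designs go past this rate.

\begin{theorem}\label{thm:cyclic}
\begin{enumerate}
\item[(a)] For Design I, if $AS=SA$, then $\E\|\hat\Sigma_n-\Sigma\|\lesssim\sqrt{\ell(n)/T}$.
\item[(b)] For Design II, $\E\|\hat\Sigma_n-\Sigma_n\|\lesssim\sqrt{\ell(n)/T}$, whether or not $AS=SA$.
\item[(c)] For both designs, $\sqrt n(\bar x_n-x^*)\Rightarrow N(0,\Sigma)$ and $\|\Sigma_n-\Sigma\|\lesssim1/\ell(n)$.
\end{enumerate}
\end{theorem}
With logarithmic $\ell$, the rate is $n^{-(1-\alpha)/2}\sqrt{\log n}$. Combining Theorems \ref{thm:lower}(a) and \ref{thm:cyclic}(a) gives a dichotomy. \emph{Under \eqref{eq:early}, some schedule and some SOS estimator have error $o(T^{-2/5})$ for $\Sigma$ if and only if $AS=SA$.} The matrices commute in correctly specified likelihood models and in homoskedastic least squares. Under misspecification they generally do not.

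\begin{remark}[Minimax optimality]
The two-point argument of \citet{nh} applies to every schedule in Assumption \ref{as:step}. In the model of the preamble with Gaussian noise, the paths for curvatures $\lambda,\lambda'$ have Kullback--Leibler divergence $\frac12(\lambda-\lambda')^2\sum_{i\le n}\E\delta_{i-1}^2\lesssim(\lambda-\lambda')^2T$. Hence no function of the iterates estimates $\Sigma$ uniformly faster than $T^{-1/2}$. The same holds for $\Sigma_n$ under Design II, since Lemma \ref{lem:avg} and \eqref{eq:match} give $\Sigma_n=\lambda^{-2}+c_n\lambda^{-3}+o(T^{-1/2})$, with $c_n\ge0$ free of $\lambda$.
\end{remark}

\begin{remark}[The cost of cycling]
Cycling preserves the limiting covariance of $\bar x_n$, but inflates its finite-sample covariance by $O(1/\ell(n))$. Design II reproduces this inflation in the estimator. When $AS\ne SA$, some discrepancy is unavoidable: by Theorem \ref{thm:lower}(a), an error $o(T^{-2/5})$ for $\Sigma_n$ forces $\|\Sigma_n-\Sigma\|\gtrsim T^{-2/5}$.
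\end{remark}

\subsection{Confidence intervals}
In all three designs, $\hat\Sigma_n\to\Sigma$ in probability. For Design I without commutativity, this follows from \eqref{eq:designI}. By Slutsky's theorem, for any fixed $z\ne0$, the interval
$$z^\top\bar x_n\pm\Phi^{-1}(1-q/2)\sqrt{z^\top\hat\Sigma_nz/n}$$
covers $z^\top x^*$ with probability tending to $1-q$, where $\Phi$ is the standard normal distribution function. We claim no rate for the coverage error, which also depends on the bias of $\bar x_n$ \citep{bns}.

\section{Conclusion and Future Work}\label{sec:concl}
With polynomial step sizes, online batch means can be improved to the rate $n^{-2(1-\alpha)/5}$, and no further within the sum-of-squares form. Cyclic step sizes bring that form within a logarithmic factor of the minimax rate. This is always possible for the finite-sample covariance, and it is possible for the limiting covariance exactly when $AS=SA$. Theorem \ref{thm:lower}(b) is sharp at $V_n\asymp1$ and, for commuting problems, sharp up to logarithms at $V_n\asymp T/\log n$. We have not proved that it is sharp in between. It also remains to find the best trade-off between the error for $\Sigma_n$ and the inflation $\Sigma_n-\Sigma$.

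\appendix
\section{Technical Lemmas}
Estimators of the form \eqref{eq:sos} are equivariant under rotations, so we take $A=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. For $\lambda\in[\mu,L]$, let $R_\lambda$ be the $n\times n$ lower triangular matrix with nonnegative entries
$$R_\lambda(i,p)=\lambda\eta_p\prod_{k=p+1}^i(1-\lambda\eta_k),\qquad p\le i,$$
and write $R_j=R_{\lambda_j}$. If $u=R_\lambda^\top h$, with both vectors extended by zero beyond $n$, then
\begin{equation}\label{eq:back}
u_i=\lambda\eta_ih_i+\frac{\eta_i}{\eta_{i+1}}(1-\lambda\eta_{i+1})u_{i+1}.
\end{equation}
Iterating gives, for $p<t\le n$,
\begin{equation}\label{eq:back2}
u_p=\sum_{p\le i<t}R_\lambda(i,p)h_i+\frac{R_\lambda(t,p)}{\lambda\eta_t}u_t.
\end{equation}

\begin{lemma}\label{lem:R}
We have $\sum_{i\ge p}\eta_p\exp(-\mu\sum_{k=p+1}^i\eta_k)\lesssim1$. The row sums, column sums and operator norm of $R_\lambda$ are bounded, and $\sum_pR_\lambda(i,p)p^{-\alpha}\lesssim i^{-\alpha}$.
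\end{lemma}
\begin{proof}
Use $\sum_{k=p+1}^i\eta_k\ge\eta_-(i-p)i^{-\alpha}$. The exponentials with $i\le2p$ sum to $O(p^\alpha)$, and those with $i>2p$ are at most $\exp(-ci^{1-\alpha})$. This proves the first claim and bounds the column sums. Each row sum telescopes to at most one. Schur's test then bounds the operator norm. For the last claim, the terms with $p>i/2$ contribute at most $(i/2)^{-\alpha}$, and $R_\lambda(i,p)\le\exp(-ci^{1-\alpha})$ for $p\le i/2$.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $\delta_i=x_i-x^*$. Then $\|\delta_i\|_{L^4}\lesssim i^{-\alpha/2}$. If $x_i'$ is the iterate obtained by replacing $\xi_p$ with an independent copy, then $\sum_{i\ge p}\|x_i-x_i'\|_{L^4}\lesssim1$.
\end{lemma}
\begin{proof}
For vectors $z,g$,
$$\|z-\eta_ig\|^4\le\|z\|^4-4\eta_i\|z\|^2\langle z,g\rangle+C(\eta_i^2\|z\|^2\|g\|^2+\eta_i^4\|g\|^4).$$
Take $z=\delta_{i-1}$ and $g=\nabla f(x_{i-1},\xi_i)$. Strong convexity, Assumption \ref{as:noise} and the inequality $C\eta_i^2\|z\|^2\le\mu\eta_i\|z\|^4+C'\eta_i^3$ give, for large $i$,
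$$\E\|\delta_i\|^4\le(1-2\mu\eta_i)\E\|\delta_{i-1}\|^4+C\eta_i^3.$$
Since $1/i=o(\eta_i)$, induction gives $\E\|\delta_i\|^4\lesssim i^{-2\alpha}$.

For $i>p$, take $z=x_{i-1}-x_{i-1}'$ and let $g$ be the difference of the two gradients. Then
$$\E\|x_i-x_i'\|^4\le(1-4\mu\eta_i+C\eta_i^2)\E\|x_{i-1}-x_{i-1}'\|^4.$$
We have $\|x_p-x_p'\|_{L^4}\lesssim\eta_p$ and $\sum\eta_i^2<\infty$, so Lemma \ref{lem:R} completes the proof.
\end{proof}

Following \citet{pj}, we linearize \eqref{eq:sgd}. Put $r(x)=A(x-x^*)-\nabla F(x)$ and
\begin{gather*}
\epsilon_i=-\nabla f(x^*,\xi_i),\qquad v_i=\nabla F(x_{i-1})-\nabla f(x_{i-1},\xi_i)-\epsilon_i,\\
r_i=r(x_{i-1})+1\{i=1\}(I-\eta_1A)\delta_0/\eta_1.
\end{gather*}
The $\epsilon_i$ are i.i.d.\ and centered, with covariance $S$. The $v_i$ are martingale differences. Lemma \ref{lem:mom} gives $\|v_i\|_{L^2}\lesssim i^{-\alpha/2}$ and $\|r_i\|_{L^2}\lesssim i^{-\alpha}$. Let a superscript $j$ denote the vector in $\R^n$ of $j$-th coordinates. Then
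\begin{equation}\label{eq:lin}
\delta^j=\lambda_j^{-1}R_j(\epsilon^j+v^j+r^j).
\end{equation}

\begin{lemma}\label{lem:avg}
Let $\bar u_j=R_j^\top\mathbf1$, where $\mathbf1$ is the vector of ones. Then $\E\|\bar x_n-x^*\|^2\lesssim1/n$ and
$$(\Sigma_n)_{jk}=\Sigma_{jk}\langle\bar u_j,\bar u_k\rangle/n+O(n^{-\alpha/2}).$$
If $\|\bar u_j-\mathbf1\|^2=o(n)$ for every $j$, then $\sqrt n(\bar x_n-x^*)\Rightarrow N(0,\Sigma)$.
\end{lemma}
\begin{proof}
By \eqref{eq:lin}, $n\lambda_j(\bar x_n-x^*)_j=\langle\bar u_j,\epsilon^j+v^j+r^j\rangle$. The entries of $\bar u_j$ are bounded, so the three terms have $L^2$ norms $O(\sqrt n)$, $O(\sqrt T)$ and $O(T)$. As $T=o(\sqrt n)$, this gives the first claim. It also reduces the last claim to the central limit theorem for $\sum\epsilon_i$.

For the covariance, it suffices to show that $\langle\bar u_j,r^j\rangle$ has variance $O(T)$, because $\sqrt{T/n}=n^{-\alpha/2}$. Assumption \ref{as:F} gives $\|r(x)-r(y)\|\le L(\|x-x^*\|+\|y-x^*\|)\|x-y\|$. By Lemma \ref{lem:mom}, resampling $\xi_p$ therefore changes $\langle\bar u_j,r^j\rangle$ by $O(p^{-\alpha/2})$ in $L^2$. The Efron--Stein inequality bounds the variance by $C\sum_{p\le n}p^{-\alpha}\lesssim T$.
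\end{proof}

For any deterministic matrix $H=(h_{mi})\in\R^{M\times n}$, define
\begin{gather*}
Q_{jk}=\langle H\delta^j,H\delta^k\rangle,\qquad U_j=HR_j,\qquad K_{jk}=U_j^\top U_k,\\
\tau=\sum_j\tr K_{jj},\qquad \zeta=\sum_j\sum_ii^{-\alpha}K_{jj}(i,i),\qquad\nu=\sum_j\|K_{jj}^\circ\|_F.
\end{gather*}
If the rows of $H$ sum to zero, then $Q$ is the estimator \eqref{eq:sos}. The next lemma reduces its error, from above and below, to deterministic quantities.

\begin{lemma}\label{lem:red}
For every $H$ and all $j,k$,
\begin{align}
\E|Q_{jk}-\Sigma_{jk}\tr K_{jk}|&\lesssim\|K_{jk}\|_F+\sqrt{\tau\zeta},\label{eq:up}\\
|S_{jk}|\,|\tr K_{jk}-1|+\|K_{jk}^\circ\|_F&\lesssim\E|Q_{jk}-\Sigma_{jk}|+\sqrt{\tau\zeta}.\label{eq:low}
\end{align}
\end{lemma}
\begin{proof}
Write $K=K_{jk}$ and $Y=(\epsilon^j)^\top K\epsilon^k$.

\medskip\noindent{\bf Step 1:} For every integer $t\ge1$, with $C$ independent of $t$,
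\begin{equation}\label{eq:rem}
\E|\lambda_j\lambda_kQ_{jk}-Y|\le Ct^{1/2-\alpha}\|K^\circ\|_F+Ct\sqrt{\tau\zeta}.
\end{equation}
To see this, split $v_i+r_i=y_i+z_i$ with $z_i=r_i1\{i>t\}$. Then $\E\|z^j\|^2\lesssim t^{1-2\alpha}$. Martingale orthogonality gives $\E\|U_jv^j\|^2\lesssim\zeta$. Treating $r_1,\dots,r_t$ by Cauchy--Schwarz, we get $\E\|U_jy^j\|^2\lesssim t\zeta$. Also $\E\|U_j(\epsilon^j+z^j)\|^2\lesssim\tau$. Since $\zeta\le\tau$, the terms of $\lambda_j\lambda_kQ_{jk}$ that contain $y$ have $L^1$ norm $O(t\sqrt{\tau\zeta})$.

The remaining error is $(z^j)^\top K\epsilon^k+(\epsilon^j)^\top Kz^k+(z^j)^\top Kz^k$. The diagonal of $K$ contributes at most $C\sum_i|K(i,i)|i^{-\alpha}\lesssim\zeta$ in $L^1$. The off-diagonal part contributes $O(t^{1/2-\alpha}\|K^\circ\|_F)$. This follows from Cauchy--Schwarz, the identity $\E\|K^\circ\epsilon^k\|^2=S_{kk}\|K^\circ\|_F^2$ and its transposed version, and $\|K^\circ\|\le\|K^\circ\|_F$. This proves \eqref{eq:rem}.

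\medskip\noindent{\bf Step 2:} Write $X=Y-S_{jk}\tr K=X_1+X_2$, where $X_2=(\epsilon^j)^\top K^\circ\epsilon^k$ and $X_1$ is the centered diagonal part. We have $\E X_1^2\lesssim\sum_iK(i,i)^2$ and
$$\E X_2^2=S_{jj}S_{kk}\|K^\circ\|_F^2+S_{jk}^2\tr\{(K^\circ)^2\}\asymp\|K^\circ\|_F^2.$$
The lower bound uses the symmetry of $K$ if $j=k$, and $S_{jk}^2<S_{jj}S_{kk}$ if $j\ne k$. The upper bounds and \eqref{eq:rem} with $t=1$ prove \eqref{eq:up}, since $\lambda_j\lambda_k\Sigma_{jk}=S_{jk}$.

For martingale differences $m_i$, Burkholder's inequality gives $\|\sum m_i\|_{L^4}^2\lesssim\sum\|m_i\|_{L^4}^2$. Apply it to $X_2$, ordered by the larger index, and then to the inner sums. This gives $\|X_2\|_{L^4}\lesssim\|K^\circ\|_F$. By H\"older's inequality,
$$\E|X_2|\ge\|X_2\|_{L^2}^3/\|X_2\|_{L^4}^2\gtrsim\|K^\circ\|_F.$$
Next, retain each index independently with probability $1/2$, condition $X$ on the retained $\epsilon_i$, and average over the retained set. This operation is a contraction in $L^1$ and produces $X'=X_1/2+X_2/4$. Since $X_2=2X-4X'$, we get $\E|X_2|\le6\E|X|$.

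Finally, Jensen's inequality gives $|S_{jk}||\tr K-1|\le\E|Y-S_{jk}|$, and hence $\E|X|\le2\E|Y-S_{jk}|$. The left side of \eqref{eq:low} is thus at most $C\E|Y-S_{jk}|$. Apply \eqref{eq:rem} with $t$ a sufficiently large constant and absorb its first term.
\end{proof}

\begin{lemma}\label{lem:zeta}
Under \eqref{eq:early}, $\zeta=o((1+\tau)/T)$.
\end{lemma}
\begin{proof}
Let $H_i$ and $U_{j,i}$ denote columns, so that $K_{jj}(i,i)=\|U_{j,i}\|^2$. Put $t=\lfloor\vartheta n\rfloor+1$. The indices $p>t/2$ contribute $O(n^{-\alpha}\tau)=o(\tau/T)$ to $\zeta$. For $p\le t/2$, equation \eqref{eq:back2}, Cauchy--Schwarz and the bound on column sums give
$$\|U_{j,p}\|^2\lesssim\sum_{p\le i<t}R_j(i,p)\|H_i\|^2+n^{2\alpha}e^{-cT}\tau.$$
Multiply by $p^{-\alpha}$ and sum over $p$. By Lemma \ref{lem:R}, the first term gives at most $C\sum_{i<t}i^{-\alpha}\|H_i\|^2=o(1/T)$. The second gives $o(\tau/T)$.
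\end{proof}

\section{The Linear Case}
This section is deterministic. Its first lemma is the core of the lower bound: small bias forces the coefficients to vary slowly, and slow variation forces a large variance.

\begin{lemma}\label{lem:core}
Suppose $\lambda_1<\lambda_2$. Put $\Delta=\lambda_1^{-1}-\lambda_2^{-1}$ and $\mathcal E=\Delta^{-2}\|U_2-U_1\|_F^2$. For every $H$ and every $s\in[1,T]$,
\begin{align}
\Delta^2\mathcal E&=\tr K_{11}+\tr K_{22}-2\tr K_{12},\label{eq:c1}\\
\mathcal E&\lesssim|\tr K_{22}-\tr K_{11}|+\sqrt{V_n}\,(\nu+\zeta),\label{eq:c2}\\
\tr K_{11}&\lesssim\sqrt{T/s}\,(\nu+\zeta)+s^2\mathcal E.\label{eq:c3}
\end{align}
\end{lemma}
\begin{proof}
Expanding the square gives \eqref{eq:c1}. Define vectors in $\R^M$ by
$$G_i=\frac{U_{1,i}/\lambda_1-U_{2,i}/\lambda_2}{\Delta\eta_i},\qquad D_i=\frac{U_{2,i}-U_{1,i}}\Delta\qquad(i\ge1),$$
with columns beyond $n$ equal to zero, and put $G_0=G_1+D_1$. Then $\mathcal E=\sum_i\|D_i\|^2$ and $G_n=0$. Equation \eqref{eq:back} reads
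$$H_i=U_{j,i+1}+\lambda_j^{-1}\big(U_{j,i}/\eta_i-U_{j,i+1}/\eta_{i+1}\big).$$
Subtracting the cases $j=1,2$ eliminates $H$ and gives the first identity below. The other two follow from the definitions:
\begin{equation}\label{eq:GD}
D_i=G_{i-1}-G_i,\qquad U_{1,i}=\eta_iG_i+D_i/\lambda_2,\qquad U_{2,i}=\eta_iG_i+D_i/\lambda_1.
\end{equation}

\medskip\noindent{\bf Step 1:} A local bound. Consider the cells $J_k=\{i:(k-1)s<i^{1-\alpha}\le ks\}$ for $k\le\lceil T/s\rceil$. If $k\ge2$, or if $s=1$, then $|J_k|\asymp si^\alpha\asymp s/\eta_i$ for all $i\in J_k$. Set
$$q_k=\sum_{j=1}^2\Big(\big\|K_{jj}^\circ|_{J_k\times J_k}\big\|_F+\sum_{i\in J_k}i^{-\alpha}K_{jj}(i,i)\Big).$$
The cells are disjoint, so $(\sum_kq_k^2)^{1/2}\le\nu+\zeta$. Let $\phi$ be supported on $J_k$, with $\|\phi\|\lesssim1$ and $\phi_i^2\lesssim i^{-\alpha}$. Separating the diagonal of $K_{jj}$ gives $\|U_j\phi\|^2=\phi^\top K_{jj}\phi\lesssim q_k$ for $j=1,2$. Both $\eta_iG_i$ and $D_i$ are fixed linear combinations of $U_{1,i}$ and $U_{2,i}$. Therefore
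\begin{equation}\label{eq:local}
\Big\|\sum_i\phi_i\eta_iG_i\Big\|^2+\Big\|\sum_i\phi_iD_i\Big\|^2\lesssim q_k.
\end{equation}

\medskip\noindent{\bf Step 2:} Proof of \eqref{eq:c3}. Take $\phi_i=\eta_i/(\sum_{p\in J_k}\eta_p^2)^{1/2}$ on $J_k$. It satisfies the conditions of Step 1; for $k=1$, note that the denominator is at least $\eta_1$. Decomposing around the weighted mean,
$$\sum_{i\in J_k}\eta_i^2\|G_i\|^2=\Big\|\sum_i\phi_i\eta_iG_i\Big\|^2+\min_g\sum_{i\in J_k}\eta_i^2\|G_i-g\|^2.$$
Choose $g=G_{\min J_k}$. By \eqref{eq:GD}, $\|G_i-g\|^2\le(i-\min J_k)\sum_{p\in J_k}\|D_p\|^2$. Moreover, $\sum_{i\in J_k}\eta_i^2(i-\min J_k)\lesssim s^2$. For $k\ge2$ this follows from $|J_k|\eta_i\asymp s$, and for $k=1$ from summing $i^{1-2\alpha}$. Hence
$$\sum_i\eta_i^2\|G_i\|^2\lesssim\sum_kq_k+s^2\mathcal E\lesssim\sqrt{T/s}\,(\nu+\zeta)+s^2\mathcal E.$$
The formula for $U_{1,i}$ in \eqref{eq:GD} now gives \eqref{eq:c3}.

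\medskip\noindent{\bf Step 3:} Proof of \eqref{eq:c2}. Use \eqref{eq:GD}, the identity $2\langle G_i,D_i\rangle=\|G_{i-1}\|^2-\|G_i\|^2-\|D_i\|^2$, and summation by parts. They give
$$\frac{\tr K_{22}-\tr K_{11}}\Delta=\sum_{i=1}^n\Big(\frac1{\lambda_1}+\frac1{\lambda_2}-\eta_i\Big)\|D_i\|^2+\eta_1\|G_0\|^2-\sum_{i=1}^{n-1}(\eta_i-\eta_{i+1})\|G_i\|^2.$$
The first sum is at least $\mathcal E/\lambda_1$, because $\eta_i\le1/\lambda_2$. To bound the last sum, use the cells with $s=1$. For $i\in J_k$, telescoping gives
$$G_i=\frac1{|J_k|}\sum_{p\in J_k}G_p+\sum_{p\in J_k}\omega_pD_p\quad\text{for some }|\omega_p|\le1.$$
After multiplication by $\sqrt{\eta_i}$, the coefficients of $\eta_pG_p$ and of $D_p$ are all $O(|J_k|^{-1/2})$. Thus \eqref{eq:local} yields $\eta_i\|G_i\|^2\lesssim q_k$, and
\[
\sum_{i<n}(\eta_i-\eta_{i+1})_+\|G_i\|^2\lesssim\sum_k\theta_kq_k\le\sqrt{V_n}\,(\nu+\zeta).\qedhere
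\]
\end{proof}

The next two lemmas compute the bias of our designs.

\begin{lemma}\label{lem:smooth}
For the polynomial schedule, $\|\bar u_j-\mathbf1\|^2\lesssim n^\alpha$. If $h\in\R^n$ is the weight vector of a batch $m\le M$ of the tapered design, extended by zero, and $b=a_{m+1}-a_m$, then
$$\langle R_j^\top h,R_k^\top h\rangle=\|h\|^2+O\big(a_m^{2\alpha}/b+ba_m^{\alpha-1}\big).$$
\end{lemma}
\begin{proof}
Let $R=R_\lambda$ and $E=I-R^{-1}$. Then $R-I=ER=E+ERE$. With $g_i=1-1/(\lambda\eta_i)$ and $h_0=h_{n+1}=0$,
$$(Eh)_i=g_i(h_i-h_{i-1}),\qquad(E^\top h)_i=g_ih_i-g_{i+1}h_{i+1}.$$
Here $g_i=O(i^\alpha)$ and $g_{i+1}-g_i=O(i^{\alpha-1})$.

The entries of $E^\top\mathbf1$ are $O(i^{\alpha-1})$, except for the last, which is $O(n^\alpha)$. Lemma \ref{lem:R} gives $\sum_pR(n,p)^2\le\sum_pR(n,p)\lambda\eta_p\lesssim n^{-\alpha}$. Hence $\|R^\top E^\top\mathbf1\|^2\lesssim n^{2\alpha-1}+n^\alpha\lesssim n^\alpha$, which is the first claim.

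For a tapered batch, $|h_i-h_{i-1}|\le\pi/b$, $h_n=0$ and $b\lesssim a_m$. So $\|Eh\|^2+\|E^\top h\|^2\lesssim a_m^{2\alpha}/b$. Summation by parts gives
$$2h^\top Eh=\sum_i(g_i-g_{i+1})h_i^2+\sum_ig_i(h_i-h_{i-1})^2=O(ba_m^{\alpha-1}+a_m^\alpha/b).$$
Thus both $h^\top(R-I)h=h^\top Eh+h^\top EREh$ and $\|(R-I)^\top h\|^2=\|R^\top E^\top h\|^2$ are of the stated order. Expanding the inner product around $h$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:seg}
Use a cyclic schedule. Let $h\in[0,2]^n$, extended by zero, and put $u=R_j^\top h$ and $u'=R_k^\top h$. Let $J\subset[1,n]$ be a segment of length $b$ with step size $\gamma$, on which $h$ equals $w$. Suppose that the next segment has step size $\gamma^+$ and that $h$ equals $w^+$ on it. Define
$$y=w^+\gamma/\gamma^+-w,\qquad\Lambda_1=\lambda_j^{-1}+\lambda_k^{-1},\qquad\Lambda_2=(\lambda_j+\lambda_k)^{-1}.$$
Then $u_{\min J}=w+O(\gamma)$, and
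$$\sum_{i\in J}u_iu_i'=bw^2+\frac{wy\Lambda_1+y^2\Lambda_2}{\gamma}+O(1).$$
\end{lemma}
\begin{proof}
The entries of $u$ are bounded by Lemma \ref{lem:R}. Let $t=\max J$. By \eqref{eq:back},
\begin{equation}\label{eq:geom}
u_i-w=(u_t-w)(1-\lambda_j\gamma)^{t-i},\qquad i\in J.
\end{equation}
If $J$ lies in cycle $m$, then $(1-\lambda_j\gamma)^{b-1}\lesssim e^{-\mu\ell(a_m)}\lesssim\gamma$. This proves the first claim. The same argument on the next segment gives $u_{t+1}=w^+ +O(\gamma)$, so \eqref{eq:back} gives $u_t-w=y+O(\gamma)$. These statements also hold for $u'$. Multiply the two versions of \eqref{eq:geom} and sum, using
\[
\sum_{p=0}^{b-1}(1-\lambda\gamma)^p=\frac1{\lambda\gamma}+O(1),\qquad\sum_{p=0}^{b-1}(1-\lambda_j\gamma)^p(1-\lambda_k\gamma)^p=\frac{\Lambda_2}\gamma+O(1).\qedhere
\]
\end{proof}

\section{Proof of Main Theorems}
\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:poly}}
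Let $\mathcal R=\E\|\hat\Sigma_n-\Sigma\|$. We need only consider those $n$ for which $\mathcal R\le T^{-2/5}$. By \eqref{eq:low} with $j=k$ and Lemma \ref{lem:zeta}, $|\tau-d|=o(1+\tau)$. Hence $\tau$ is bounded and $\zeta=o(1/T)$. Put $\mathcal R'=\mathcal R+\sqrt{\tau\zeta}=\mathcal R+o(T^{-1/2})$. Then \eqref{eq:low} gives
$$\max_j|\tr K_{jj}-1|+\nu+\zeta\lesssim\mathcal R'.$$
In particular, every $\tr K_{jj}$ tends to one.

(a) Since $AS\ne SA$, we can label the coordinates so that $\lambda_1<\lambda_2$ and $S_{12}\ne0$. Then \eqref{eq:low} also gives $|\tr K_{12}-1|\lesssim\mathcal R'$, and \eqref{eq:c1} yields $\mathcal E\lesssim\mathcal R'$. Taking $s=T^{1/5}$ in \eqref{eq:c3}, we obtain $1\lesssim T^{2/5}\mathcal R'$.

(b) Label the coordinates so that $\lambda_1<\lambda_2$. By \eqref{eq:c2}, $\mathcal E\lesssim\sqrt{V_n}\,\mathcal R'$. Taking $s=(T/V_n)^{1/5}$ in \eqref{eq:c3}, we obtain $1\lesssim T^{2/5}V_n^{1/10}\mathcal R'$.

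In both cases the lower bound on $\mathcal R'$ is at least $cT^{-1/2}$, so it passes to $\mathcal R$.

For the polynomial schedule, $V_n=O(1)$, and Lemmas \ref{lem:avg} and \ref{lem:smooth} give
\begin{equation}\label{eq:Sn}
\|\Sigma_n-\Sigma\|\lesssim T^{-1/2}.
\end{equation}
The corollary follows from (b). \qed

\subsection{Proof of Theorem \ref{thm:taper}}
We first derive a bound for all three designs. Let $h^{(m)}\in\R^n$ be the weight vector of batch $m$, let $H$ have rows $h^{(m)}/\sqrt{s_n}$, and put $b^*=\max_{m\le M}(a_{m+1}-a_m)$. The rows have disjoint supports and $s_n\asymp n$. Therefore
$$\|H^\top H\|_F=\|HH^\top\|_F\lesssim\sqrt{b^*/n},\qquad\|H_i\|^2\lesssim1/n,\qquad\|H\mathbf1\|^2\lesssim b^*.$$
Lemma \ref{lem:R} gives $\|K_{jk}\|_F\lesssim\sqrt{b^*/n}$ and $K_{jj}(i,i)\lesssim1/n$. Thus $\tau\lesssim1$ and $\zeta\lesssim n^{-\alpha}$, and \eqref{eq:up} implies $\E\|H\delta^j\|^2\lesssim1$.

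The estimator \eqref{eq:est} is obtained from $Q$ by subtracting $(\bar x_n-x^*)_jH\mathbf1$ from each $H\delta^j$. By Lemma \ref{lem:avg}, this vector has $L^2$ norm $O(\sqrt{b^*/n})$. Cauchy--Schwarz and \eqref{eq:up} now give
\begin{equation}\label{eq:general}
\E|(\hat\Sigma_n)_{jk}-\Sigma_{jk}\tr K_{jk}|\lesssim\sqrt{b^*/n}+n^{-\alpha/2},
\end{equation}
where $\tr K_{jk}=s_n^{-1}\sum_{m\le M}\langle R_j^\top h^{(m)},R_k^\top h^{(m)}\rangle$. Note that $n^{-\alpha/2}=o(T^{-1/2})$.

For the tapered design, $M\asymp T^{4/5}$, $b^*/n\asymp1/M$ and $a_{m+1}-a_m\asymp m^{\beta-1}$. By Lemma \ref{lem:smooth},
$$|\tr K_{jk}-1|\lesssim\frac1n\sum_{m\le M}\big(m^{(2\alpha-1)\beta+1}+m^{\alpha\beta-1}\big)\lesssim\frac{M^2}{T^2}+\frac1T\lesssim T^{-2/5}.$$
Together with \eqref{eq:general} and \eqref{eq:Sn}, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:cyclic}}
Put $B=\sum_{m\le M}b_m$ and $\Gamma=\sum_{m\le M}\gamma_m^{-1}$. The definitions give
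$$b^*/n\asymp\ell(n)/T,\qquad n=NB+O(b^*),\qquad\Gamma\lesssim\sum_{i\le n}1/\ell(i)\lesssim n/\ell(n).$$
In particular, the right side of \eqref{eq:general} is $O(\sqrt{\ell(n)/T})$.

We apply Lemma \ref{lem:seg} segment by segment, with two simplifications. First, for $h=h^{(m)}$, only its support and the segment just before it matter. Indeed, if $t$ is the first index of that segment, then $u_t=O(\eta_t)$, and \eqref{eq:back2} gives $\sum_{p<t}|u_pu_p'|=O(1)$. Second, $\gamma_{m\pm1}/\gamma_m=1+O(b_m/a_m)$, so replacing a neighboring $\gamma_{m\pm1}$ by $\gamma_m$ costs $O(b_ma_m^{\alpha-1})$. This dominates the $O(1)$ errors, including any from the first cycle, and its sum over $m\le M$ is $O(n^\alpha)$. Below, $\doteq$ denotes equality up to $O(b_ma_m^{\alpha-1})$.

\medskip\noindent(a) In Design I, the two segments of batch $m$ have $(\gamma,w,y)=(3\gamma_m,0,3)$ and $(\gamma_m,1,-1)$. Hence
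$$\langle R_j^\top h^{(m)},R_k^\top h^{(m)}\rangle\doteq b_m+(4\Lambda_2-\Lambda_1)/\gamma_m.$$
Since $s_n=B$,
\begin{equation}\label{eq:designI}
\tr K_{jk}=1-\frac\Gamma B\,\frac{(\lambda_j-\lambda_k)^2}{\lambda_j\lambda_k(\lambda_j+\lambda_k)}+O(1/T).
\end{equation}
If $AS=SA$, then $\Sigma_{jk}=0$ whenever $\lambda_j\ne\lambda_k$. So $\Sigma_{jk}\tr K_{jk}=\Sigma_{jk}+O(1/T)$ for all $j,k$, and \eqref{eq:general} proves (a).

\medskip\noindent(b) In Design II, three segments have $y\ne0$ for batch $m$: the last segment of cycle $m-1$, and the first and fifth segments of cycle $m$. Their values of $(\gamma,w,y)$ are $(\gamma_m,0,\frac12)$, $(4\gamma_m,2,2)$ and $(\gamma_m,1,-1)$. Hence
$$\langle R_j^\top h^{(m)},R_k^\top h^{(m)}\rangle\doteq8b_m+\frac{\frac14\Lambda_2+(\Lambda_1+\Lambda_2)+(\Lambda_2-\Lambda_1)}{\gamma_m}=8b_m+\frac{9\Lambda_2}{4\gamma_m}.$$
Now take $h=\mathbf1$. In a cycle $m<M$, only the first and last segments have $y\ne0$. Their values are $(4\gamma_m,1,3)$ and $(\gamma_m,1,-\frac34)$. Hence
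$$\sum_{a_m\le i<a_{m+1}}\bar u_{j,i}\bar u_{k,i}\doteq10b_m+\frac{(\frac34\Lambda_1+\frac94\Lambda_2)+(\frac9{16}\Lambda_2-\frac34\Lambda_1)}{\gamma_m}=10b_m+\frac{45\Lambda_2}{16\gamma_m}.$$
This is exactly $5/4$ times the previous expression. The indices $i\ge a_M$ contribute $O(b^*)$. Since $s_n=8B$ and $n=10B+O(b^*)$,
\begin{equation}\label{eq:match}
\tr K_{jk}=1+\frac{9\Gamma\Lambda_2}{32B}+O\Big(\frac1T\Big),\qquad\frac{\langle\bar u_j,\bar u_k\rangle}n=1+\frac{9\Gamma\Lambda_2}{32B}+O\Big(\frac{\ell(n)}T\Big).
\end{equation}
Lemma \ref{lem:avg} and \eqref{eq:general} prove (b).

\medskip\noindent(c) For either design, Lemma \ref{lem:seg} with $h=\mathbf1$ gives $\langle\bar u_j,\bar u_k\rangle=n+O(\Gamma+b^*)$. By Lemma \ref{lem:avg},
$$\|\Sigma_n-\Sigma\|\lesssim1/\ell(n)+\ell(n)/T+n^{-\alpha/2}\lesssim1/\ell(n).$$
Finally, \eqref{eq:geom} gives $\|\bar u_j-\mathbf1\|^2\lesssim\Gamma+b^*=o(n)$, so Lemma \ref{lem:avg} yields the central limit theorem. \qed

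\begin{thebibliography}{99}
\bibitem[Andrews(1991)]{andrews} Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica}, 59, 817--858.
\bibitem[Belomestny et~al.(2026)]{bns} Belomestny, D., Naumov, A., and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak--Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
\bibitem[Chen et~al.(2020)]{chen} Chen, X., Lee, J. D., Tong, X. T., and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. \emph{Annals of Statistics}, 48, 251--273.
\bibitem[Gelman and Rubin(1992)]{gr} Gelman, A. and Rubin, D. B. (1992). Inference from iterative simulation using multiple sequences. \emph{Statistical Science}, 7, 457--472.
\bibitem[K\"unsch(1989)]{kunsch} K\"unsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. \emph{Annals of Statistics}, 17, 1217--1241.
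\bibitem[Ni and Huo(2026)]{nh} Ni, Y. and Huo, X. (2026). Online covariance estimation in averaged SGD: Improved batch-means rates and minimax optimality via trajectory regression. arXiv:2604.10814.
\bibitem[Paparoditis and Politis(2001)]{pp} Paparoditis, E. and Politis, D. N. (2001). Tapered block bootstrap. \emph{Biometrika}, 88, 1105--1119.
\bibitem[Parzen(1957)]{parzen} Parzen, E. (1957). On consistent estimates of the spectrum of a stationary time series. \emph{Annals of Mathematical Statistics}, 28, 329--348.
\bibitem[Politis(2011)]{politis} Politis, D. N. (2011). Higher-order accurate, positive semidefinite estimation of large-sample covariance and spectral density matrices. \emph{Econometric Theory}, 27, 703--744.
\bibitem[Polyak and Juditsky(1992)]{pj} Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30, 838--855.
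\bibitem[Priestley(1962)]{priestley} Priestley, M. B. (1962). Basic considerations in the estimation of spectra. \emph{Technometrics}, 4, 551--564.
\bibitem[Robbins and Monro(1951)]{rm} Robbins, H. and Monro, S. (1951). A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22, 400--407.
\bibitem[Shao(2010)]{shao} Shao, X. (2010). The dependent wild bootstrap. \emph{Journal of the American Statistical Association}, 105, 218--235.
\bibitem[Smith(2017)]{smith} Smith, L. N. (2017). Cyclical learning rates for training neural networks. \emph{IEEE Winter Conference on Applications of Computer Vision}, 464--472.
\bibitem[Wei et~al.(2026)]{wzlw} Wei, Z., Zhu, W., Lyu, J., and Wu, W. B. (2026). Refining covariance matrix estimation in stochastic gradient descent through bias reduction. \emph{AISTATS}. arXiv:2604.21203.
\bibitem[Wu(2009)]{wu} Wu, W. B. (2009). Recursive estimation of time-average variance constants. \emph{Annals of Applied Probability}, 19, 1529--1552.
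\bibitem[Zhu et~al.(2023)]{zcw} Zhu, W., Chen, X., and Wu, W. B. (2023). Online covariance matrix estimation in stochastic gradient descent. \emph{Journal of the American Statistical Association}, 118, 393--404. arXiv:2002.03979.
\end{thebibliography}
\end{document}
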